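# Balanced Network Search Is Not Ordinary Search: A Tight Monotone Lower Bound for Augmenting Paths

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a bipartite graph, an augmenting path is found by an ordinary search of a digraph of linear size. In a general graph, one uses a balanced network search, which shrinks blossoms. We prove that no monotone construction of polynomial size removes this difference. Monotone means that the matching is fixed and that the presence of an edge can only switch arcs on. For graphs with $n$ vertices, the smallest such digraph in which reachability expresses the existence of an augmenting path has $n^{\Theta(\log n)}$ nodes. The lower bound follows from a trade-off between size and time, which has two further consequences for some fixed $\varepsilon>0$. A nondeterministic search which tests only the presence of edges, and which has $n^{\varepsilon}$ bits of memory and an unbounded stack, needs $n^{\Omega(\log n)}$ steps. A $(\min,+)$ circuit of size $2^{n^{\varepsilon}}$ cannot approximate the minimum weight of an augmenting path within a factor $n^{o(\log n)}$.

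**Keywords:** balanced flow networks; skew-symmetric graphs; augmenting a matching; blossoms; monotone complexity; dynamic programming

## 1. INTRODUCTION OF THE MONOTONE FORMALISM

Fremuth-Paeger and Jungnickel [5, 6] treat matching problems as flow problems on skew-symmetric networks (see also Goldberg and Karzanov [7]). Their augmentation algorithm departs from that of Ford and Fulkerson mainly in the search. An augmenting path has to be valid, and so ordinary graph search gives way to a **balanced network search** (BNS), which shrinks blossoms as in Edmonds [4].

Much of [6] concerns how simple this search can be made. A short recursion expands the paths once the search has assigned props and petals. The depth first procedure of Kameda and Munro [12] replaces the set union structure by a stack, but it is shown in [6] to miss augmenting paths. Other authors have moved blossoms out of the description of the search [1, 10], without arriving at an ordinary search either.

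This raises the question whether blossoms are a mere artifact of the chosen network. Could a larger network, or a cleverer recursion, make the validity test unnecessary? To state the question precisely, we have to exclude constructions which solve the problem first and build the network afterwards. We do so by requiring that each edge act locally, as it does in the usual gadget reductions.

Let $V$ be a set of $n$ vertices, $n$ even. Fix a matching $M$ which covers all vertices except $s$ and $t$. The mate of $v$ is denoted by $v^*$, and we put $s^*:=s$ and $t^*:=t$. The vertex pairs outside $M$ are the **optional edges**. A set $E$ of optional edges is **augmentable** if $(V,M\cup E)$ contains an $M$-augmenting path or, equivalently, a perfect matching.

A **monotone network** is a digraph with a source and a sink in which each arc is either free or labeled by an optional edge. A label may occur any number of times. The network **conducts** under $E$ if the sink can be reached from the source using free arcs and arcs with labels in $E$. It is **correct** if it conducts exactly under the augmentable sets.

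If only the edges across a fixed bipartition are admitted, then $n/2+1$ nodes suffice. One takes $t$ and the side of $s$, and labels the arc $(u,v)$ by $uv^*$. The general case is different.

**Theorem 1.1.** *The minimum number of nodes of a correct monotone network is $n^{\Theta(\log n)}$.*

We prove the lower bound in a model which also includes recursion. A **derivation system** consists of a finite set of *statements*, one of which is the *goal*, and of *rules*
$$z\leftarrow z_1,\dots,z_r\qquad(0\le r\le 2).$$
Every optional edge is a statement, but is never the left side of a rule.

A **derivation** from $E$ is a finite rooted tree labeled by statements, with the goal at the root. Each node is either a leaf labeled by an edge of $E$, or forms a rule together with its children. The **cost** of the derivation is the number of leaves labeled by edges.

The system is **correct** if a derivation from $E$ exists exactly when $E$ is augmentable. Its **size** is the number of statements. Its **cost** is the least $T$ such that every augmentable set has a derivation of cost at most $T$. The system may depend on $n$ and $M$ in an arbitrary way.

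**Theorem 1.2.** *There is a constant $c>0$ such that, for all sufficiently large even $n$, every correct derivation system of size at most $2^{n^{1/300}}$ has cost at least $n^{c\log n}$. On the other hand, there are correct derivation systems of polynomial size and cost $n^{O(\log n)}$.*

All logarithms are binary, and we make no attempt to optimize constants.

Monotone networks are known in complexity theory as monotone nondeterministic branching programs [9]. The monotone lower bounds of Razborov [17], of Raz and Wigderson [16], and of Çavalar et al. [2] concern the existence of a perfect matching when no matching is given. They hold for bipartite graphs already. They cannot carry over to a single augmentation, since Section 2 provides small and shallow monotone circuits for that problem. Rothvoss [18] separates general from bipartite matching in terms of linear programs, again for the complete problem. We know of no earlier superpolynomial separation of the two augmentation problems in the models considered here.

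Section 2 proves the upper bounds, Sections 3–6 prove the lower bounds, and Section 7 gives the applications.

## 2. BARRIER LABELS AND A QUASI-POLYNOMIAL NETWORK

Call a pair $(v,b)$ **blocking** if $v\notin\{s,t\}$ and $b=v^*$. We use Tutte's theorem [20] in the following form.

**Lemma 2.1.** *If $E$ is not augmentable, there is a map $\beta:V\to V\cup\{\bot\}$ with $\beta(s)=s$, $\beta(t)=t$ and $\beta(v)=\beta(v^*)$ for all $v$, which has the following property. If $uw\in E$ and $\beta(u)\ne\beta(w)$, then $(u,\beta(u))$ or $(w,\beta(w))$ is blocking.*

*Proof.* By Tutte's theorem and parity, there is a set $A$ whose deletion from $(V,M\cup E)$ leaves at least $|A|+2$ odd components. Each of them contains a vertex of $R:=\{s,t\}\cup\{v^*:v\in A\}$, and $|R|\le |A|+2$. Hence $R$ is disjoint from $A$ and consists of exactly one vertex from each odd component.

On an odd component, let $\beta$ be its vertex in $R$. On the even components put $\beta:=\bot$, and for $v\in A$ put $\beta(v):=v^*$. An edge whose ends have different labels has an end in $A$, and this end gives a blocking pair. ■

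Procedure 1 combines these labels with the midpoint recursion of Savitch [19]. It builds a network by series and parallel compositions. The call $NET(h;u,b;v,c)$ serves to refute the hypothesis that $\beta(u)=b$ and $\beta(v)=c$.

**Procedure 1. An Ordinary Network for Augmenting Paths**

```
function NET(h; u,b; v,c);
begin
if h = 0 then
  if b ≠ c and u = v then return a free arc fi;
  if b ≠ c and uv* is an optional edge
     and neither (u,b) nor (v*,c) is blocking
  then return an arc labeled uv* fi;
  return a source and a sink without an arc
else
  return PARALLEL over m in V of
           SERIES over d in V ∪ {⊥} of
             PARALLEL(NET(h−1; u,b; m,d), NET(h−1; m,d; v,c))
fi
end.
```

**Theorem 2.2.** *The network $NET(\lceil\log n\rceil;s,s;t,t)$ is correct and has $n^{O(\log n)}$ nodes and arcs.*

*Proof.* Suppose that $E$ is not augmentable, and choose $\beta$ by Lemma 2.1. We claim that no network $NET(h;u,\beta(u);v,\beta(v))$ conducts. For $h=0$, this follows from the lemma. For $h>0$ and any $m$, the series composition is interrupted at $d=\beta(m)$, by induction.

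Now let
$$s=v_0,\ v_1^*,\ v_1,\ \dots,\ v_{r-1}^*,\ v_{r-1},\ v_r=t$$
be an augmenting path, and put $O:=\{v_0,\dots,v_{r-1}\}$. We claim that $NET(h;v_i,b;v_j,c)$ conducts whenever $0\le j-i\le 2^h$, $b\in O$ and $c\notin O$.

Let $h=0$. If $i=j$, there is a free arc. If $j=i+1$, then $v_iv_j^*\in E$. The pair $(v_i,b)$ is not blocking, since $v_i=s$ or $v_i^*\notin O$. The pair $(v_j^*,c)$ is not blocking, since $v_j=t$ or $v_j\in O$.

For $h>0$, take $m:=v_{\lfloor (i+j)/2\rfloor}$. By induction, the first of the two parallel networks conducts if $d\notin O$, and the second conducts if $d\in O$. This proves the claim, and hence the correctness.

Finally, each level of the recursion multiplies the size by at most $2n(n+1)$. ■

There are only polynomially many different calls of $NET$. Introduce one statement for each call, each parallel pair, and each initial part of a series composition. This gives a correct derivation system of polynomial size, and its cost is at most the number of arcs of the network. The upper bounds in Theorems 1.1 and 1.2 follow.

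## 3. FROM DERIVATIONS TO PROTOCOLS

We use the game of Karchmer and Wigderson [13]. Alice holds the set $P$ of optional edges of an augmenting path. Bob holds a set $E$ which is not augmentable. They have to agree on an edge of $P\setminus E$.

A **protocol** is a binary tree. At each inner node, a specified player chooses a child as a function of his or her input, that is, sends one bit. Each leaf is labeled by an answer. It is essential to count the bits of the two players separately, an idea which goes back to [13] (see also [9]).

**Lemma 3.1.** *Suppose that there is a correct derivation system of size $S$ and cost $T$, and put $b:=\lfloor\log_{3/2}T\rfloor$. Then there is a protocol in which Bob sends at most $b$ bits and Alice sends at most $(b+1)(\lceil\log S\rceil+1)$ bits.*

*Proof.* Call a statement *true* if it can be derived from Bob's set $E$, and *false* otherwise. Alice chooses a derivation from $P$ of cost at most $T$. Its root is false.

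She maintains a subtree with a false root, from which some branches with true roots have been removed. A false node which is not an edge leaf has a false child. Hence her tree always contains a false edge leaf.

Let $m$ be the number of its edge leaves. If $m=1$, she announces this edge, which lies in $P\setminus E$. Otherwise she descends from the root, always to a child with the most edge leaves, until at most $2m/3$ edge leaves lie below the current node. More than $m/3$ edge leaves then lie below it.

She names the statement of this node, and Bob replies whether it is true. If it is true, she removes the branch. If it is false, she keeps only this branch. In both cases at most $2m/3$ edge leaves remain.

Thus there are at most $b$ questions. One additional bit per message distinguishes a question from the final answer. ■

## 4. THE HARD INSTANCES

Let $k$ be a sufficiently large integer, and put
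$$L:=2^k,\qquad N:=L^{24},\qquad W:=L^{140}.$$
We write $[m]$ for $\{1,\dots,m\}$.

A **slot** is a pair $\sigma=(j,i)\in[L]\times[N]$, and the slots are ordered lexicographically. Each slot has its own entry vertex $u_\sigma$ and exit vertex $v_\sigma$. The first entry vertex is $s$, and the last exit vertex is $t$. Every other exit vertex is matched to the entry vertex of the next slot.

In addition, $M$ contains $W$ edges $p_wq_w$, $w\in[W]$, which we call **links**. Altogether, there are $2LN+2W$ vertices.

**Alice's inputs.** Put $\Sigma:=[W]\times\{+,-\}$. An input $x$ assigns a value in $\Sigma$ to every slot, in such a way that no link is used twice.

- The value $(w,+)$ at $\sigma$ stands for the edges $u_\sigma p_w$ and $q_wv_\sigma$.
- The value $(w,-)$ at $\sigma$ stands for the edges $u_\sigma q_w$ and $p_wv_\sigma$.

The resulting set $P(x)$ consists of the optional edges of an augmenting path. Note that each of these edges determines its slot and the value at that slot.

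**Bob's inputs.** An input consists of a vector of **pointers**
$$y=(\theta_1,a_1,\theta_2,a_2,\dots,a_{L-1},\theta_L)$$
and a map $\lambda:[W]\to\{0,\dots,L\}$. Here $\theta_j\in[N]$, and the $a_j\in[W]$ are distinct. We call the slots $(j,\theta_j)$ **thresholds** and the links $a_j$ **bases**.

Put $A:=\{p_{a_1},\dots,p_{a_{L-1}}\}$, and color the remaining vertices as follows:

- $u_{(j,i)}$ has color $j-1$ if $i\le\theta_j$, and color $j$ otherwise.
- $v_{(j,i)}$ has color $j-1$ if $i<\theta_j$, and color $j$ otherwise.
- $q_{a_j}$ has color $j$.
- If $w$ is not a base, then $p_w$ and $q_w$ have color $\lambda(w)$.

Let $E(y,\lambda)$ consist of all optional edges which have an end in $A$ or join two vertices of the same color.

Each color class consists of edges of $M$ and exactly one of the vertices $s,q_{a_1},\dots,q_{a_{L-1}},t$. Deleting the $L-1$ vertices of $A$ therefore leaves $L+1$ odd components. So $E(y,\lambda)$ is not augmentable.

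We say that Bob's input **accepts** a value at a slot if both corresponding edges belong to $E(y,\lambda)$. The following facts are immediate from the coloring:

- **(A1)** At a slot $\sigma$ which is not a threshold, both values $(w,\pm)$ are accepted if $w$ is not a base and $\lambda(w)$ is the color of $u_\sigma$.
- **(A2)** At the threshold $(j,\theta_j)$, the value $(a_j,+)$ is accepted if $j<L$, and the value $(a_{j-1},-)$ is accepted if $j>1$.

As an example, let $pq$ be the base $a_1$, and let $zz^*$ be a matching edge of color 1. Then $s,p,q,z,z^*,q,p,t$ is an alternating walk in Bob's graph. It enters a blossom and leaves through the same base, which is the error that a BNS has to prevent.

The idea of the lower bound is as follows. Alice has to pass $L$ thresholds, but there are only $L-1$ bases, and she uses each at most once. Hence some threshold is violated. Locating it amounts to a binary search with about $k$ probes, and each probe makes Bob reveal about $k$ bits of a pointer. The main difficulty is to prevent the players from finding a violation at one of the other slots.

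## 5. THICK SETS AND DOMINOES

Our adversary adapts the simulation method of Raz and McKenzie [15], in the form given by Göös, Pitassi and Watson [8]. The notion of thickness and Lemma 5.1 come from these papers. In their setting, one player holds pointers and the other holds tables. Here, each player points into the input of the other, and only Bob's bits are expensive. We therefore have to run two simulations at once.

Let $Z\subseteq\prod_{i\in I}\Sigma_i$ be nonempty. Its **density** is
$$\rho(Z):=|Z|\Big/\prod_{i\in I}|\Sigma_i|.$$
The **projection** $Z^{-i}$ arises by forgetting coordinate $i$. To **fix** coordinate $i$ means to keep the points with a given value at $i$, and then to forget $i$.

An **$i$-line** is the set of all points of $Z$ above a point of $Z^{-i}$. The set $Z$ is **$\tau$-thick** if, for every $i$, each $i$-line has at least $\tau|\Sigma_i|$ points.

The **width** of coordinate $i$ is $\rho(Z)/\rho(Z^{-i})$. This is the average size of the $i$-lines divided by $|\Sigma_i|$, and it lies between $\rho(Z)$ and 1.

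**Lemma 5.1.**

(a) *Projecting a coordinate, or fixing it to a value which occurs, preserves $\tau$-thickness.*

(b) *If all widths of $Z$ are at least $\omega$, then a subset with at least $\alpha|Z|$ points has all widths at least $\alpha\omega$.*

(c) *If all widths of $Z$ are at least $\omega>|I|\tau$, then $Z$ has a $\tau$-thick subset with at least $(1-|I|\tau/\omega)|Z|$ points.*

(d) *If $Z$ is $\tau$-thick and two coordinates $i,j$ are forgotten, then each resulting point has at least $\tau^2|\Sigma_i||\Sigma_j|$ preimages in $Z$.*

*Proof.* (a) A line of the projection contains an injective image of a line of $Z$. Fixing a coordinate keeps or removes each line in another direction as a whole.

(b) Passing to a subset does not enlarge any projection.

(c) As long as some $i$-line has fewer than $\tau|\Sigma_i|$ points, delete it. For each $i$, this happens at most $|Z^{-i}|$ times. So at most $\tau|\Sigma_i||Z^{-i}|\le\tau|Z|/\omega$ points are deleted on account of $i$.

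(d) Starting from one preimage, vary coordinate $i$ and then coordinate $j$. ■

Suppose now that all coordinates have the same range $\Gamma$. A pair $(i,\gamma)$ is **scarce** in $Z$ if the fraction of points with value $\gamma$ at $i$ is less than $1/(2|\Gamma|)$. Fixing a pair which is not scarce reduces the density by a factor of at most 2.

**Lemma 5.2.** *If $\rho(Z)\ge2^{-D}$, then at most $5D|\Gamma|$ pairs are scarce.*

*Proof.* Let $\pi_{i\gamma}$ be the fraction of points with value $\gamma$ at $i$, and put $\varphi(z):=z\ln z-z+1$. By the subadditivity of entropy,
$$\frac1{|\Gamma|}\sum_{i,\gamma}\varphi(|\Gamma|\pi_{i\gamma})=\sum_{i,\gamma}\pi_{i\gamma}\ln(|\Gamma|\pi_{i\gamma})\le\ln\frac1{\rho(Z)}\le D\ln2 .$$
The function $\varphi$ is nonnegative, and $\varphi(z)\ge\varphi(1/2)>(\ln 2)/5$ for $z\le1/2$. ■

Finally, regard the $2L-1$ pointers as a row, in the order of Section 4. A **domino** is a pair of neighbors in this row. It has the form $\{\theta_j,a_j\}$ or $\{\theta_j,a_{j-1}\}$.

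**Lemma 5.3.** *Suppose that uncovered pointers are requested one at a time. There is a strategy which answers the first $k$ requests by covering the requested pointer with a domino disjoint from all earlier ones.*

*Proof.* The uncovered pointers form maximal intervals. We ensure that exactly one of them has odd length $m$. A request in an even interval is answered from the unique tiling of that interval, which leaves only even parts.

Consider a request in the odd interval, and suppose that $m\ge3$. The parts on its two sides have the same parity. If both are odd, use the neighbor in a shorter part. If both are even, use the neighbor in a longer part. In either case one odd interval remains, and its length $m'$ satisfies $m'+3\ge(m+3)/2$.

After at most $k-1$ requests we have $m+3\ge(2L+2)/2^{k-1}>4$. Hence $m\ge3$, and the next request can be answered. ■

## 6. AN ADVERSARY PROCEDURE

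Fix a protocol for the inputs of Section 4. The adversary walks down the protocol tree, one bit per round. Each slot and each pointer is either **open** or **closed**. The state of the adversary consists of the following data:

- A nonempty set $X$ of assignments to the open slots. Each $x\in X$ has a **completion** $\hat x$, an input of Alice which extends $x$.
- A nonempty set $Y$ of assignments to the open pointers. Each $y\in Y$ has a completion $\hat y$, a pointer vector of Bob which extends $y$.
- For each $y\in Y$, a nonempty set $\Lambda_y\subseteq\{0,\dots,L\}^{[W]}$.

Between rounds, the following conditions hold for all $x\in X$, $y\in Y$ and $\lambda\in\Lambda_y$:

- **(I1)** The inputs $\hat x$ and $(\hat y,\lambda)$ lead to the current node of the protocol.
- **(I2)** At every closed slot, $(\hat y,\lambda)$ accepts the value of $\hat x$.
- **(I3)** If the pointer $\theta_j$ is closed, then the $j$th threshold of $\hat y$ is a closed slot.
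- **(I4)** All widths of $X$ and of $Y$ are at least $1/(2L)$.

Initially, everything is open, $X$ and $Y$ consist of all admissible vectors, and each $\Lambda_y$ contains all maps. Only repeated links are excluded, so both $X$ and $Y$ have density at least $1-(LN)^2/W\ge1/2$. Hence the four conditions hold. We need three operations.

**Lifting.** Let $Z_0,\dots,Z_m$ be successive projections, where $Z_i$ arises by forgetting a block $B_i$ of coordinates. Suppose that each block has a list of **entries**, that is, of candidate values for the block.

A point of $Z_m$ is lifted as follows. For $i=m,\dots,1$, we **select** the first entry for $B_i$ which extends the current point to a point of $Z_{i-1}$. If this succeeds, the original point inherits the completion of the resulting point of $Z_0$. In the case of $Y$, it also inherits the set $\Lambda$.

**Prescribing.** An entry for a domino is a pair $(i,w)\in[N]\times[W]$. For the domino $\{\theta_j,a_j\}$, it **prescribes** the value $(w,+)$ at the slot $(j,i)$. For the domino $\{\theta_j,a_{j-1}\}$, it prescribes $(w,-)$ at $(j,i)$.

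**Admitting a link.** Let $\gamma$ be the color of $u_\sigma$ under $\hat y$. The call $ADMIT(y,\sigma,w)$ marks $y$ as **spoiled** if $w$ is a base of $\hat y$, or if $(w,\gamma)$ is scarce in $\Lambda_y$. Otherwise it restricts $\Lambda_y$ to the maps with $\lambda(w)=\gamma$. It does nothing if $y$ is already spoiled.

**Procedure 2. One Round of the Adversary**

```
procedure ROUND;
begin
(1) if Alice speaks then keep a half of X on which her bit is constant
    else
      keep a half of each Λ_y on which Bob's bit is constant;
      keep a half of Y for which this bit is the same
    fi;
    move to the corresponding child in the protocol;

(2) replace X by an L^(−27)-thick subset, using Lemma 5.1(c);
    replace Y by an L^(−4)-thick subset, using Lemma 5.1(c);

(3) while some open pointer has width < 1/L in Y do
      cover it by a domino, using Lemma 5.3;
      close both pointers of the domino and project them out of Y
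    od;
    choose a list of L^10 entries for each new domino;
    lift all points of Y;
    for each entry, prescribing (w,±) at σ, do
      fix σ to this value in X and close σ;
      for each y in Y which did not select the entry do ADMIT(y,σ,w) od
    od;

(4) while some open slot has width < 1/L in X do
      close it and project it out of X
    od;
    choose a list of L^53 values for each of these slots;
    lift all points of X;
    for each value (w,±) in the list of such a slot σ do
      for each y in Y do ADMIT(y,σ,w) od
    od;

(5) delete from Y all spoiled points, and all points whose
    completion has a threshold among the slots closed in (4)
end.
```

In step (1), "a half" means at least one half. The choice of the lists is made in the following proof.

**Theorem 6.1.** *Let $k$ be sufficiently large. No protocol solves the game on the inputs of Section 4 with Alice sending at most $L$ bits and Bob sending at most $k^2-3$ bits.*

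*Proof.* Suppose that such a protocol exists. Then there are at most $2L$ rounds. We show that the lists can always be chosen so that (I1)–(I4) are restored, and then derive a contradiction at a leaf.

*Requirements on the lists.* We ask for three properties in each round:

- **(R1)** All liftings succeed.
- **(R2)** When an entry is treated in step (3), its slot is still open, and the prescribed pair is not scarce in the current set $X$.
- **(R3)** Each of the steps (3) and (4) spoils at most a fraction $L^{-3}$ of $Y$.

*Density estimates.* Assume that these requirements have been met so far. Let $r$ be the number of the current round and $b$ the number of Bob's bits. Let $h$ be the total number of dominoes, and $g$ the total number of slots closed in executions of step (4).

After step (1), all widths are at least $1/(4L)$. The set $X$ has at most $L^{25}$ coordinates, and $Y$ has fewer than $2L$. So step (2) removes at most a fraction $4/L$ of $X$ and at most a fraction $8/L^2$ of $Y$. By Lemma 5.1(a), both sets stay thick during steps (3) and (4).

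Each domino multiplies $\rho(Y)$ by at least $L$. We shall see below that step (5) removes at most a fraction $L^{-2}$ of $Y$. Using this for the completed rounds, we obtain
$$\rho(Y)\ \ge\ L^h\,2^{-b-1}(1-9/L^2)^r\ \ge\ 2^{kh-b-2}.$$
For $h=k$, the right side would be at least 2. Hence $h<k$ at all times, and Lemma 5.3 answers every request.

Each slot fixed in step (3) reduces $\rho(X)$ by a factor of at most 2. Each projection in step (4) multiplies it by at least $L$. Therefore
$$\rho(X)\ \ge\ L^g\,2^{-1-2r-hL^{10}}\ \ge\ L^g\,2^{-L^{11}}.\tag{6.1}$$
In particular $g\le L^{11}$, and at most $2L^{11}$ slots are ever closed.

Over all rounds, the lists of step (3) have at most $L^{11}$ entries, and those of step (4) have at most $L^{64}$. A call of $ADMIT$ reduces $|\Lambda_y|$ by a factor of at most $2L+2$. Hence
$$\rho(\Lambda_y)\ \ge\ 2^{-2L}(2L+2)^{-2L^{64}}\ \ge\ 2^{-L^{65}}.$$
Now fix $\hat y$, $\Lambda_y$ and $\sigma$, and let $w\in[W]$ be uniformly random. By Lemma 5.2, the call $ADMIT(y,\sigma,w)$ spoils $y$ with probability at most
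$$\frac{L+5L^{65}(L+1)}{W}\ \le\ 11L^{-74}.\tag{6.2}$$

*The lists in step (3).* The dominoes and the projections are determined before the lists are chosen. Choose all entries independently and uniformly from $[N]\times[W]$. Below, $o(1)$ refers to $k\to\infty$.

By Lemma 5.1(d), a random entry extends a given point of a projection with probability at least $L^{-8}$. There are fewer than $k$ projections, each with at most $(NW)^L$ points. So (R1) fails with probability at most
$$k\,(NW)^L\,e^{-L^2}=o(1).$$

Next, suppose that (R2) holds for all entries before a given one. The current set $X$ depends only on those earlier entries. The slot of the given entry is closed with probability at most $2L^{11}/N$. By (6.1) and Lemma 5.2, at most $10L^{11}W$ pairs are scarce, whereas the entry prescribes one of $NW$ equally likely pairs. So (R2) fails with probability at most
$$L^{11}\cdot 12L^{11}/N=o(1).$$

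Requirement (R3) needs some care, since $\hat y$ and $\Lambda_y$ depend on the lists. For this estimate, we make the calls of $ADMIT$ whether or not (R2) holds, and we regard a point without a lift as unspoiled.

Fix a point $y$ of the final projection and a position $e$ in one of the lists. Condition on all other entries and on the slot of $e$, so that only the link $w$ of $e$ is random. Carry out the lifting of $y$, and the calls of $ADMIT$ which precede $e$, with $e$ omitted from its list. The outcome does not depend on $w$.

Suppose that $y$ has a lift in the actual process and does not select $e$. Omitting an entry which is not selected changes no selection. So the actual process has the same $\hat y$, and the same current set $\Lambda_y$, when it reaches $e$. By (6.2), the probability that $y$ is spoiled at $e$ is thus at most $11L^{-74}$.

Summing over the entries, the expected fraction of spoiled points is at most $11L^{-63}$. By Markov's inequality, (R3) fails with probability $o(1)$. Hence some choice of lists meets all three requirements, and we fix such a choice.

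*The lists in step (4).* Choose all values independently and uniformly from $\Sigma$. By thickness, a random value extends a given point of a projection with probability at least $L^{-27}$. So (R1) fails with probability at most
$$L^{11}\,(2W)^{L^{25}}\,e^{-L^{26}}=o(1).$$
The completions $\hat y$ are now fixed, and (6.2) applies directly to each call of $ADMIT$. The expected fraction of newly spoiled points is at most $L^{64}\cdot11L^{-74}=11L^{-10}$. Again (R3) fails with probability $o(1)$, and suitable lists exist.

*The loss in step (5).* Let $(j,i)$ be a slot closed in step (4).

Suppose that $\theta_j$ is closed. If it was closed in an earlier round, then the $j$th threshold of each $\hat y$ was already closed, by (I3). If it was closed in this round, then that threshold is the slot of a selected entry and was closed in step (3). In neither case is $(j,i)$ a threshold. This argument also restores (I3).

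Suppose that $\theta_j$ is open. Each $\theta_j$-line of $Y$ has at least $L^{-4}N=L^{20}$ points, and at most one of them has $\theta_j=i$.

Since $g\le L^{11}$, step (5) removes at most a fraction
$$2L^{-3}+L^{11}L^{-20}\le L^{-2}$$
of $Y$, as announced.

*The remaining invariants.* Steps (2)–(5) only discard inputs of the two players. Hence (I1) holds, and (I2) continues to hold at the slots closed in earlier rounds. The two while-loops end with all widths at least $1/L$, so (I4) follows from Lemma 5.1(b).

It remains to check (I2) for a surviving point $y$ and a newly closed slot $\sigma$. There are three cases.

1. The slot was closed in step (3), by an entry which $y$ selected. Then $\sigma$ is a threshold of $\hat y$, and every $\hat x$ has the prescribed value at $\sigma$. This value is accepted by (A2).
2. The slot was closed in step (3), by an entry which $y$ did not select. The entries have distinct slots by (R2), so $\sigma$ is not a threshold of $\hat y$. The prescribed link was admitted, and (A1) applies.
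3. The slot was closed in step (4). By step (5), it is not a threshold of $\hat y$. Every $\hat x$ takes its value at $\sigma$ from the list of $\sigma$, and all links in this list were admitted. Again (A1) applies.

*The contradiction.* The adversary thus reaches a leaf with (I1)–(I4) in force. Let $f$ be the answer at this leaf. By (I1), the edge $f$ belongs to every $P(\hat x)$ and to no $E(\hat y,\lambda)$. Let $\sigma$ be its slot.

By (I2), the slot $\sigma$ is not closed. So it is open, and by (I4) some $\sigma$-line of $X$ has at least $2W/(2L)\ge2$ points. These points have different values at $\sigma$. This is impossible, since $f$ determines the value at $\sigma$. ■

*Proof of the lower bound in Theorem 1.2.* Given $n$, choose the largest $k$ with $2LN+2W\le n$. We embed the instances of Section 4 into $V$ and leave the surplus edges of $M$ isolated. For large $n$ we have $k\ge(\log n)/140-2$, and hence $n^{1/300}\le\sqrt L$.

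Consider a correct system of size at most $2^{n^{1/300}}$ and cost $T<(3/2)^{k^2-2}$. By Lemma 3.1, there is a protocol in which Bob sends at most $k^2-3$ bits and Alice sends at most $k^2(\sqrt L+2)\le L$ bits. This contradicts Theorem 6.1. Therefore
$$T\ge(3/2)^{k^2-2}=n^{\Omega(\log n)}.\qquad■$$

*Proof of the lower bound in Theorem 1.1.* Consider a correct monotone network with $S$ nodes. Introduce one statement for each node, and let the sink be the goal. The source gets a rule with an empty right side. An arc $(z,z')$ gives the rule $z'\leftarrow z$ if it is free, and the rule $z'\leftarrow z,e$ if it is labeled by $e$.

This system is correct. Its size is at most $S+n^2$, and its cost is less than $S$. By Theorem 1.2, we have $S+n^2>2^{n^{1/300}}$ or $S\ge n^{c\log n}$. ■

## 7. CONSEQUENCES FOR SEARCH ALGORITHMS

Throughout this section, $n$ is even and sufficiently large, and $\varepsilon:=1/301$.

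We first ask whether a stack can take over the bookkeeping of a BNS. A **positive search** with $\mu$ bits of memory is a nondeterministic machine with at most $2^\mu$ states and an unbounded stack over at most $2^\mu$ symbols. Each step changes the state and may do one of three things: push a symbol, pop a specified symbol, or **read** an optional edge. An edge can be read only if it belongs to $E$.

The machine accepts $E$ if some run leads from the initial to the final state, with an empty stack at both ends. For bipartite graphs, $O(\log n)$ bits and fewer than $n$ reads suffice, and no stack is needed.

**Corollary 7.1.** *Suppose that a positive search with at most $n^\varepsilon$ bits of memory accepts exactly the augmentable sets. Then, for some augmentable set, every accepting run makes $n^{\Omega(\log n)}$ reads.*

*Proof.* We use the standard description of a pushdown machine by pairs of states [3]. The statement $[a,b]$ says that some run leads from state $a$ to state $b$ with an empty stack at both ends. There are four kinds of rules:

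- $[a,b]$ has a rule with an empty right side if $a=b$, or if a step leads from $a$ to $b$ and does nothing else.
- $[a,b]\leftarrow e$, if a step from $a$ to $b$ reads $e$.
- $[a,b]\leftarrow[a,d],[d,b]$, for every state $d$.
- $[a,b]\leftarrow[a',b']$, if a step from $a$ to $a'$ pushes a symbol and a step from $b'$ to $b$ pops the same symbol.

The goal is the pair of the initial and the final state. Derivations correspond to accepting runs, and their cost is the number of reads. The size is at most $2^{2n^\varepsilon}+n^2\le2^{n^{1/300}}$, so Theorem 1.2 applies. ■

With $O(n)$ bits, a positive search can mark the visited vertices and needs fewer than $n$ reads. So polynomial time is possible, but only with $n^{\Omega(1)}$ bits of memory outside the stack.

Next we consider distance labels. Give the optional edges nonnegative weights, and let $OPT$ be the minimum total weight of the optional edges on an augmenting path. A **$(\min,+)$ circuit** computes a value from these weights and from nonnegative constants, using binary minima and sums. It **approximates within a factor $F$** if its output always lies between $OPT$ and $F\cdot OPT$.

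Such circuits are the usual model of pure dynamic programming. Their connection with monotone Boolean circuits, which we use below, is developed by Jukna and Seiwert [11]. For bipartite graphs, the Bellman–Ford recursion computes $OPT$ exactly with $O(n^3)$ gates.

**Corollary 7.2.** *If a $(\min,+)$ circuit with at most $2^{n^\varepsilon}$ gates approximates $OPT$ within a factor $F$, then $F\ge n^{\Omega(\log n)}$. A factor $n^{O(\log n)}$ is attained by circuits of polynomial size.*

*Proof.* Regard the gates and constants as statements, with the output as the goal. A minimum gives two unary rules, and a sum gives one binary rule. The constant 0 gets a rule with an empty right side, and positive constants get no rule.

Give weight 0 to the edges of $E$ and weight 1 to all others. The output is zero exactly if there is a derivation from $E$, and $OPT=0$ exactly if $E$ is augmentable. Hence the system is correct.

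Now let $E$ be augmentable, and raise its weights to $\delta>0$. Choose $\delta$ so that $nF\delta$ is smaller than 1 and than every positive constant of the circuit. The output is then at most $nF\delta$.

Unfold the circuit from the output, following an optimal argument at each minimum. The output is the sum over the leaves of the resulting tree. So every leaf is the constant 0 or an edge of $E$, and at most $nF$ leaves are edges. The system thus has cost at most $nF$, and Theorem 1.2 gives the lower bound.

For the upper bound, take the system of Section 2, and let $T$ be its cost. Read parallel compositions as minima and series compositions as sums. Free arcs get weight 0, and parts which never conduct are discarded. The edges of any derivation contain an augmenting path, so the output is at least $OPT$. An optimal path has a derivation of cost at most $T$, so the output is at most $T\cdot OPT$. ■

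Finally, one may try to simulate a BNS by several ordinary searches in succession. A **scheme with $r$ rounds** consists of $r$ families of networks. An arc may be free, be labeled by an optional edge, or be labeled by a network of an earlier family. In the last case, the arc is available if that network conducts. One network of the last family gives the answer.

**Corollary 7.3.** *If all networks are to have polynomial size, then $\Theta(\log n)$ rounds are necessary and sufficient for a scheme which recognizes the augmentable sets.*

*Proof.* Suppose that each network has at most $S$ arcs. Substituting networks for the arcs which they label gives a correct monotone network with at most $S^r$ arcs. By Theorem 1.1, we have $r\log S=\Omega(\log^2n)$. Conversely, the levels of Procedure 1 form a scheme with $\lceil\log n\rceil+1$ rounds and $S=O(n^2)$. ■

## SUMMARY

Within the monotone model, we have determined the price of replacing a balanced network search by an ordinary one, up to a constant in the exponent. A single ordinary search needs a network of size $n^{\Theta(\log n)}$. With networks of polynomial size, $\Theta(\log n)$ rounds of searches are needed. Recursion in the style of the path expansion rule of [6] can reduce the size to a polynomial, but it does not reduce the cost below $n^{\Theta(\log n)}$. The lower bounds hold for 1-matchings with just two exposed vertices, and hence for every class of balanced networks which includes the corresponding residual networks.

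The restriction to monotone methods matters. The BNS algorithms of [6] keep a linear number of labels and react to the absence of arcs, so our results place no bound on their running time. Nor do the results decide whether augmenting paths can be recognized in nondeterministic logarithmic space. The corresponding question for alternating cycles is discussed by Nguyễn [14]. Corollary 7.1 shows that such an algorithm for augmenting paths would have to test that certain edges are missing.

We also leave open whether a single balanced network search has a monotone reduction of polynomial size to an ordinary maximum flow problem.
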